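# Noisy Sanger's Type Systems for Canonical Variate Analysis: Spectral Gaps That Do Not Depend on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

With suitable rotational noise, a Sanger's type system for canonical correlation analysis has a Gibbs equilibrium which separates the individual canonical variates. We show that this equilibrium is approached at an exponential rate bounded below independently of the data. For real $n\times m$ data we assume that $n>m$, that all $m$ pairs are computed, and that the design weights satisfy an explicit ordering condition. For weights derived from Laguerre zeros, the Poincaré constant is at most $1$ for every data matrix, temperature and dimension, and this is sharp. The argument also covers the orthogonal Harish-Chandra–Itzykson–Zuber (HCIZ) distribution when one of its two spectra satisfies the ordering condition. When one spectrum is equally spaced, it gives a sampler whose cost is polynomial in the dimension and the matrix norms. For complex frames under a single orthonormality constraint, a second argument gives a data-independent gap for any number of components and any distinct positive weights.

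**Keywords:** canonical correlation analysis, Sanger's rule, global stability, spectral gap, Poincaré inequality, HCIZ distribution, flag manifold

## 1 Introduction

Canonical correlation analysis (CCA) starts from a cross-covariance matrix $A\in\mathbb R^{n\times m}$ and positive definite covariances $B,C$. It seeks $x,y$ such that $x^TBx=y^TCy=I$ and $x^TAy$ is diagonal. Hasan and Hasan [1] proposed dynamical systems for this task which use Sanger's triangular device [2] to obtain the variates themselves, and not only their span.

The Lyapunov computations in [1] use the metric defined by $B$ and $C$. We adopt that metric and whiten the coordinates, so that $B=I$, $C=I$, and $A$ is the coherence matrix. System (14) of [1], with the multiplier written as in equations (15) there, is then

$$\dot x=Ay-xK,\qquad \dot y=A^Tx-yK,\qquad K=UT(G+G^T)-dd(G),\quad G=x^TAy. \tag{1}$$

Ideally such a system would reach the ordered variates from every initial state, at a speed known in advance. System (1) cannot do so. Every reordering of the canonical pairs is an equilibrium, and the local rate vanishes when two correlations meet. Noise removes the wrong equilibria. It could, however, leave metastable regions from which escape takes exponentially long. This paper rules that out under the assumptions below.

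The equilibrium laws involved have densities proportional to

$$\exp\operatorname{tr}(Dx^TAy)\qquad\text{and, for symmetric }A,\qquad \exp\operatorname{tr}(AUDU^T), \tag{2}$$

where $D$ is a diagonal weight matrix, $U$ is orthogonal, and the temperature is absorbed in $A$. The second is the orthogonal HCIZ distribution, the Gibbs law of Brockett's cost [3].

Curvature methods give spectral gaps for laws of this kind at high temperature [4]-[6]. General results for Langevin diffusions at low temperature depend on nondegeneracy of critical points, and hence here on the eigenvalue gaps of $A$; see [7]-[8]. Efficient sampling is known for rank one $D$ [9]. Leake, McSwiggen and Vishnoi [10] sample the unitary HCIZ law through Gelfand–Tsetlin polytopes and record the orthogonal case as open. To our knowledge, no spectral gap uniform in $A$, with better than exponential dependence on the dimension, was known for a full set of distinct weights, real or complex.

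Our results are as follows.

1. For real data with $n>m$, all $m$ pairs, and *admissible* weights (Section 3), Theorem 4 gives a Poincaré inequality which does not involve $A$. It also covers the symmetric case, and it is sharp for Laguerre and Hermite weights.
2. Under these assumptions, Theorem 5 gives global exponential stability of a noisy version of (1). Theorem 6 gives an orthogonal HCIZ sampler when one spectrum is admissible.
3. For complex frames, Theorem 8 needs no admissibility and allows any number $p$ of components. Its rate depends on the weights, but not on the data or the ambient dimension.

Admissibility is no obstacle in CCA, where the weights are chosen by the designer. It is a real restriction in the HCIZ problem, and we do not settle the orthogonal case with two arbitrary spectra.

The proof of Theorem 4 adapts a device of Helffer and Ledoux for product spaces [11]-[12]: diagonal terms in Bochner's formula are estimated by conditional spectral gaps. The new observation is that, on the sets considered here, the data enter only through those diagonal terms. Theorem 8 rests on a weighted version of an eigenvalue estimate of Wang and Yang [13].

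We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $|\cdot|$ for the associated norm. The operator $UT$ keeps the upper triangle including the diagonal, and $dd$ keeps the diagonal only. Columns of $x$ are $x_i$, and $e_i$ are coordinate vectors. For vectors $\alpha,v$ we write $\alpha(v)=\alpha^Tv$.

## 2 Preliminary Results

### 2.1 Stability of Noisy Gradient Systems

Let $M$ be a compact connected Riemannian manifold, let $\mu$ be the probability measure with density proportional to $e^f$, and let $L=\Delta+\nabla f\cdot\nabla$. The *spectral gap* is the least positive eigenvalue of $-L$. By the spectral theorem, the gap is at least $\lambda$ if and only if either of the following holds for all smooth $\phi$:

$$\lambda\operatorname{Var}_\mu\phi\le\int|\nabla\phi|^2d\mu,\qquad \lambda\int|\nabla\phi|^2d\mu\le\int(L\phi)^2d\mu .$$

A reversible diffusion with gap at least $\lambda$ and initial law $\nu_0$ satisfies

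$$\|\nu_t-\mu\|_{TV}\le \tfrac12\,\|d\nu_0/d\mu\|_\infty^{1/2}\,e^{-\lambda t}. \tag{3}$$

**Theorem 1 (Integrated Bochner Formula).** *For every smooth $\phi$,*

$$\int(L\phi)^2d\mu=\int\Big(|\nabla^2\phi|^2+(\operatorname{Ric}-\nabla^2f)(\nabla\phi,\nabla\phi)\Big)d\mu .$$

**Proof.** See [4]. ∎

The next result says that a linear cost never slows diffusion on a round sphere. Its exact constant is essential below.

**Theorem 2 (Linear Costs on Spheres).** *Let $M$ be a round sphere of dimension $k\ge1$ and radius $r$, and let $f$ be the restriction of an affine function. Then the spectral gap is at least $k/r^2$.*

**Proof.** See the Appendix. ∎

### 2.2 Geometry of the Constraint Sets

Let $D=\operatorname{diag}(d)$. We treat two sets together. Each has a list of vectors $\alpha$, called roots, with multiplicities $k_\alpha$.

- **Case (R).** Here $n>m$, $d_1>\dots>d_m>0$, and
$$\mathcal M=\{xDy^T:\ x\in\mathbb R^{n\times m},\ y\in\mathbb R^{m\times m},\ x^Tx=y^Ty=I\}.$$
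The roots are $e_i-e_j$ and $e_i+e_j$ for $i<j$, with $k_\alpha=1$, and $e_i$, with $k_\alpha=n-m$.
- **Case (S).** Here $n\ge2$, $d_1>\dots>d_n$, and $\mathcal M=\{UDU^T:U\in O(n)\}$, viewed inside the symmetric matrices. The roots are $e_i-e_j$ for $i<j$, with $k_\alpha=1$. We put $x=y=U$.

In both cases $\mathcal M$ is compact and connected, and we give it the induced Euclidean metric. A point $Z=xDy^T$ determines each pair $(x_i,y_i)$ up to a common sign. Hence $\nu_v(Z)=x\operatorname{diag}(v)y^T$ is well defined for every vector $v$.

Through $Z$ we define sets $S_\alpha(Z)\subset\mathcal M$ as follows. For $\alpha=e_i-e_j$, rotate $(x_i,x_j)$ and $(y_i,y_j)$ by the same angle. For $\alpha=e_i+e_j$, rotate them by opposite angles. For $\alpha=e_i$, let $x_i$ range over the unit vectors orthogonal to the other columns of $x$.

The following facts are standard for isoparametric submanifolds [14]. We verify them directly.

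**Theorem 3.** *Put $r_\alpha=\alpha(d)/|\alpha|$ and $\eta_\alpha=-\nu_\alpha/\alpha(d)$.*

1. *Each $S_\alpha(Z)$ is a round sphere of dimension $k_\alpha$ and radius $r_\alpha$, totally geodesic in $\mathcal M$. Their tangent spaces $E_\alpha$ form an orthogonal decomposition of $T_Z\mathcal M$.*
2. *The second fundamental form of $\mathcal M$ is $II(w,w')=\sum_\alpha\langle w_\alpha,w'_\alpha\rangle\eta_\alpha$, where $w_\alpha$ is the component of $w$ in $E_\alpha$.*
3. *For each $\alpha$, the uniform measure on $\mathcal M$ is a mixture of the uniform measures on the spheres $S_\alpha(Z)$.*

**Proof.** Let $R_\theta$ be a plane rotation and $J=\operatorname{diag}(1,-1)$. Then

$$R_\theta\operatorname{diag}(v_i,v_j)R_\theta^T=\tfrac{v_i+v_j}2I+\tfrac{v_i-v_j}2R_{2\theta}J,\qquad R_\theta\operatorname{diag}(v_i,v_j)R_\theta=\tfrac{v_i+v_j}2R_{2\theta}+\tfrac{v_i-v_j}2J. \tag{4}$$

Taking $v=d$ gives circles of the stated radii. The case $\alpha=e_i$ is immediate.

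The space $E_{e_i\mp e_j}$ is spanned by $x_iy_j^T\pm x_jy_i^T$, and $E_{e_i}=\{uy_i^T:x^Tu=0\}$. These spaces are orthogonal, and their dimensions add up to $\dim\mathcal M$. The normal space is $\{\nu_v\}$. The radius vector of $S_\alpha$ is a multiple of $\nu_\alpha$, so it is normal to $\mathcal M$. Therefore $S_\alpha$ is totally geodesic.

By (4), and directly for $\alpha=e_i$, the derivative of $\nu_v$ along $w\in E_\alpha$ is $\frac{\alpha(v)}{\alpha(d)}w$. This proves statement 2.

Finally, the uniform measure is the image of Haar measure on $O(n)\times O(m)$, or on $O(n)$. The spheres $S_\alpha$ are the images of the cosets of a compact subgroup acting on the right. Invariance of Haar measure proves statement 3. ∎

We write $\nabla_\alpha$, $\nabla^2_\alpha$ and $\Delta_\alpha$ for the gradient, Hessian and Laplacian along $S_\alpha$, and put $L_\alpha=\Delta_\alpha+\nabla_\alpha f\cdot\nabla_\alpha$.

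## 3 CCA Systems Based on Elliptic Constraints

Define $h=\sum_\alpha k_\alpha\,\alpha/\alpha(d)$. Explicitly,

$$h_i=\sum_{j\ne i}\frac{2d_i}{d_i^2-d_j^2}+\frac{n-m}{d_i}\quad\text{in (R)},\qquad h_i=\sum_{j\ne i}\frac1{d_i-d_j}\quad\text{in (S)}.$$

The weights are called **admissible** if $\alpha(h)>0$ for every root. This means $h_1>\dots>h_m>0$ in (R), and $h_1>\dots>h_n$ in (S). The condition is unchanged by positive scaling of $d$.

**Theorem 4.** *Let $d$ be admissible. Let $A$ be any real $n\times m$ matrix in case (R), or any real symmetric matrix in case (S). Let $\mu$ have density proportional to $e^{\langle A,Z\rangle}$ on $\mathcal M$. Then every smooth $F$ satisfies*

$$\operatorname{Var}_\mu F\le\sum_\alpha\frac{\alpha(d)}{\alpha(h)}\int|\nabla_\alpha F|^2d\mu. \tag{5}$$

*In particular, suppose that the $d_i^2$ are the zeros of the Laguerre polynomial $L_m^{(n-m-1)}$ in case (R), or that the $d_i$ are the zeros of the Hermite polynomial $H_n$ in case (S). Then*

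$$\operatorname{Var}_\mu F\le\int|\nabla F|^2d\mu\qquad\text{for every }A, \tag{6}$$

*with equality for $A=0$ and linear $F$.*

**Proof.** Let $f=\langle A,Z\rangle$. By Theorem 3, $\operatorname{tr}II=-\nu_h$ and $|\eta_\alpha|=1/r_\alpha$. The Gauss equation and the linearity of $f$ give

$$\operatorname{Ric}(w,w)=\sum_\alpha\Big(\frac{\alpha(h)}{\alpha(d)}-\frac1{r_\alpha^2}\Big)|w_\alpha|^2,\qquad \nabla^2f(w,w)=\sum_\alpha\langle A,\eta_\alpha\rangle|w_\alpha|^2 .$$

Thus neither form couples different roots, whatever $A$ may be.

Since $S_\alpha$ is totally geodesic, the $E_\alpha\times E_\alpha$ block of $\nabla^2\phi$ is $\nabla_\alpha^2\phi$. We apply Theorem 1 and discard the squares of the off-diagonal blocks:

$$\int(L\phi)^2d\mu\ \ge\ \sum_\alpha\frac{\alpha(h)}{\alpha(d)}\int|\nabla_\alpha\phi|^2d\mu+\sum_\alpha\int Q_\alpha\,d\mu, \tag{7}$$

where

$$Q_\alpha=|\nabla_\alpha^2\phi|^2-\big(r_\alpha^{-2}+\langle A,\eta_\alpha\rangle\big)|\nabla_\alpha\phi|^2 .$$

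Now fix one sphere $S=S_\alpha(Z)$. Its Ricci curvature is $(k_\alpha-1)r_\alpha^{-2}$, and the Hessian of $f$ on it is $\langle A,\eta_\alpha\rangle$ times the metric. Theorem 1 on $S$, followed by Theorem 2, gives

$$\int_SQ_\alpha e^f=\int_S(L_\alpha\phi)^2e^f-\frac{k_\alpha}{r_\alpha^2}\int_S|\nabla_\alpha\phi|^2e^f\ \ge\ 0 .$$

By statement 3 of Theorem 3, $\int Q_\alpha\,d\mu\ge0$. The last sum in (7) can therefore be dropped.

Let $F$ have mean zero, and solve $-L\phi=F$. By the Cauchy–Schwarz inequality and (7),

$$\int F^2d\mu=\sum_\alpha\int\nabla_\alpha F\cdot\nabla_\alpha\phi\,d\mu\le\Big(\sum_\alpha\frac{\alpha(d)}{\alpha(h)}\int|\nabla_\alpha F|^2d\mu\Big)^{1/2}\Big(\int F^2d\mu\Big)^{1/2}.$$

This proves (5).

The two polynomials satisfy $tu''+(n-m-t)u'+mu=0$ and $u''-2tu'+2nu=0$, respectively. At a simple zero $t_i$ of a polynomial $u$, one has $u''/u'=2\sum_{j\ne i}(t_i-t_j)^{-1}$. This gives Stieltjes' relations [15], which say exactly that $h=d$. Hence (6) holds. In this case $\Delta Z=\operatorname{tr}II=-Z$, so linear functions give equality when $A=0$. ∎

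**Remark 1:** Admissible weights form an open set. Every vector $h$ with $\alpha(h)>0$ for all roots, and with zero sum in case (S), occurs: take $d$ to maximize the concave function $\sum_\alpha k_\alpha\log\alpha(d)-h^Td$. In case (S), the equally spaced weights $d_i=n-i$ are admissible, because

$$h_i-h_{i+1}=\frac1i+\frac1{n-i}\ge\frac4n. \tag{8}$$

**Remark 2:** The constant in (6) is that of the Gaussian law with mean $A$ and identity covariance, of which $\mu$ is a conditional law. In particular, every 1-Lipschitz statistic has variance at most $1$ at every temperature. For $A=0$, (6) says that the coordinates are first eigenfunctions on a minimal submanifold of a sphere. For minimal isoparametric hypersurfaces this is a theorem of Tang and Yan [16].

### 3.1 Sanger's Type Learning Systems

Consider case (R) and a noise level $\varepsilon>0$. Let $\Omega_-$ and $\Omega_+$ be skew-symmetric $m\times m$ matrices whose $(i,j)$ entries, $i<j$, are Brownian motions of variance $\varepsilon t/(d_i-d_j)$ and $\varepsilon t/(d_i+d_j)$, respectively. Let $\mathcal W$ be a standard $n\times m$ Brownian matrix. All these motions are independent. The noisy version of (1), in Stratonovich form, is

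$$\begin{aligned}dx&=(Ay-xK)\,dt+x\circ(d\Omega_-+d\Omega_+)+\sqrt{2\varepsilon}\,(I-xx^T)\circ d\mathcal W\,D^{-1/2},\\ dy&=(A^Tx-yK)\,dt+y\circ(d\Omega_--d\Omega_+).\end{aligned} \tag{9}$$

It preserves the constraints $x^Tx=y^Ty=I$, which we impose at time zero.

Let $A=x_*\operatorname{diag}(\sigma)y_*^T$, with $\sigma_1\ge\dots\ge\sigma_m\ge0$, be a canonical decomposition, and put $Z_*=x_*Dy_*^T$.

**Theorem 5.** *Let $n>m$, let $d$ be admissible, and put $\lambda=\varepsilon\min_\alpha\alpha(h)$. For every $A$, the process $Z=xDy^T$ defined by (9) has the following properties.*

1. *It is reversible for $\mu\propto e^{\langle A,Z\rangle/\varepsilon}$ and has spectral gap at least $\lambda$.*
2. *From every initial state, $\|\nu_t-\mu\|_{TV}\le c\,e^{-\lambda t}$, where $c$ depends only on $A,d,\varepsilon$. From uniformly random initial frames one may take $c=\frac12e^{|A||d|/\varepsilon}$.*
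3. *At equilibrium,*
$$E_\mu\sum_id_i(\sigma_i-x_i^TAy_i)\le\varepsilon\Big(1+nm\log\big(1+2|A||d|/\varepsilon\big)\Big). \tag{10}$$
*If the $\sigma_i$ are distinct and positive, then $E_\mu|Z-Z_*|^2$ is at most $2/\gamma$ times this bound, where $\gamma=\min_\alpha\alpha(\sigma)/\alpha(d)$.*

**Proof.** Along (1), the matrices $x^T\dot x$ and $y^T\dot y$ are skew-symmetric. For $i<j$, their $(j,i)$ entries are $G_{ji}$ and $G_{ij}$, respectively. Consequently $x^T\dot Zy$ has zero diagonal, and

$$(x^T\dot Zy)_{ij}\pm(x^T\dot Zy)_{ji}=(d_i\mp d_j)(G_{ij}\pm G_{ji}),\qquad (I-xx^T)\dot Zy_i=d_i(I-xx^T)Ay_i .$$

That is, $\dot Z=\sum_\alpha\alpha(d)\nabla_\alpha\langle A,Z\rangle$. This gradient structure is classical [17].

By (4), $\Delta_\alpha=\partial_\theta^2/(2\alpha(d)^2)$ for $\alpha=e_i\mp e_j$. The corresponding noise therefore has generator $\varepsilon\alpha(d)\Delta_\alpha$. The $i$th column of $\mathcal W$ contributes $\varepsilon/d_i$ times the Laplacian of the unit sphere on which $x_i$ moves, which is $\varepsilon d_i\Delta_{e_i}$. The generator of $Z$ is thus $\varepsilon\sum_\alpha\alpha(d)L_\alpha$, with $f=\langle A,Z\rangle/\varepsilon$.

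By Theorem 3 this operator is symmetric in $L^2(\mu)$. By Theorem 4 its Dirichlet form satisfies

$$\varepsilon\sum_\alpha\alpha(d)\int|\nabla_\alpha F|^2d\mu\ge\lambda\operatorname{Var}_\mu F .$$

This proves statement 1.

By ellipticity and compactness, the transition density at time $1$ is bounded. The uniform law has density at most $e^{2|A||d|/\varepsilon}$ with respect to $\mu$. Statement 2 now follows from (3).

For statement 3 we may assume $A\ne0$. A maximal $\delta$-separated subset of $\mathcal M$, in the ambient distance, has at most $(1+2|d|/\delta)^{nm}$ points. By homogeneity, every $\delta$-ball centered on $\mathcal M$ has uniform probability at least the reciprocal of this number. Take $\delta=\varepsilon/|A|$, so that $f\ge f(Z_*)-1$ on the ball about $Z_*$. Nonnegativity of relative entropy gives

$$E_\mu f\ge\log E_{\rm unif}\,e^f\ge f(Z_*)-1-nm\log(1+2|d|/\delta),$$

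which is (10).

Finally, $\sigma-\gamma d$ is nonincreasing and nonnegative. Von Neumann's trace inequality gives $\langle A-\gamma Z_*,Z_*-Z\rangle\ge0$. Since $|Z|=|Z_*|$, it follows that $\langle A,Z_*-Z\rangle\ge\frac\gamma2|Z-Z_*|^2$. ∎

By Remark 1 one can choose $d$ so that $h=(m,m-1,\dots,1)$. The guaranteed rate is then $\lambda=\varepsilon$.

### 3.2 A Discrete-Time System

Consider case (S), and let $\pi$ be the law on $O(n)$ with density proportional to $e^{f(U)}$, where $f(U)=\operatorname{tr}(AUDU^T)$. Put

$$\Lambda=1+2|A||d|,\qquad\delta=\frac1{4n\Lambda},\qquad P=\max_\alpha\frac1{\alpha(d)\alpha(h)} .$$

One step stays at $U$ with probability $1/2$. Otherwise it proposes the orthogonal polar factor $U'$ of $U+\delta\Xi$, where $\Xi$ is a standard Gaussian matrix, and accepts it with probability $a=\min(1,e^{f(U')-f(U)})$.

**Theorem 6.** *Let $d$ be admissible and let $A$ be any real symmetric matrix. Started from Haar measure, this chain is within $\zeta$ of $\pi$ in total variation after*

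$$O\big((1+Pn^2\Lambda^2)(\Lambda+\log(1/\zeta))\big)$$

*steps, with an absolute implied constant. If $d$ is equally spaced, then $P\le n/4$.*

**Proof.** The proposal has the form $Ug$, where the law of $g$ is invariant under inversion and conjugation. Hence the chain is reversible and commutes with column sign changes. The initial density is invariant under these changes, so it suffices to bound the gap on bounded sign-invariant functions $F$. These are functions on $\mathcal M$.

A rotation in the $(i,j)$ plane has speed $\sqrt2$ in $O(n)$ and speed $\sqrt2\,\alpha(d)$ in $\mathcal M$. Therefore (5) gives $\operatorname{Var}_\pi F\le P\,E_\pi|\nabla_UF|^2$.

Conditionally on $U$, put

$$z=E\,a,\qquad b=E\big[a\,(F(U')-F(U))^2\big],\qquad \tilde F(U)=E[aF(U')]/z .$$

The function $f$ is $\Lambda$-Lipschitz. Since $U'$ is an orthogonal matrix nearest to $U+\delta\Xi$, we have $|U'-U|\le2\delta|\Xi|$. Hence $z\ge1-2\Lambda\delta n=1/2$, and $|\tilde F-F|^2\le2b$.

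The function $\tilde F$ is Lipschitz and sign-invariant. Differentiate it in a unit tangent direction $w$, holding the integration variable $U+\delta\Xi$ fixed. The derivative is the covariance of $F(U')$ and $s=\partial_w\log a+\langle\Xi,w\rangle/\delta$ under the proposal law weighted by $a/z$. Since $E[as^2]\le4/\delta^2$, we get $|\nabla_U\tilde F|^2\le16b/\delta^2$ almost everywhere. Therefore

$$\operatorname{Var}_\pi F\le2E_\pi|F-\tilde F|^2+2\operatorname{Var}_\pi\tilde F\le(4+32P/\delta^2)\,E_\pi b .$$

The Dirichlet form of the chain is $E_\pi b/4$, so its gap is at least $(16+128P/\delta^2)^{-1}$. Its spectrum is nonnegative, and the initial density with respect to $\pi$ is at most $e^\Lambda$. The step bound follows. The last assertion follows from (8). ∎

By diagonalizing $A$ and transposing $U$, the roles of the two matrices can be exchanged. It is thus enough that either spectrum be admissible.

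## 4 Systems Based on Complex Frames

The treatment of complex data is left open in [1]. Complex structure allows us to drop both admissibility and the requirement that all components be computed. We first prove a general statement. Its case $f=0$, with the same constant, is contained in [13], and the curvature computation below follows the method used there.

**Theorem 7.** *Let $M$ be a compact connected Kähler manifold with holomorphic sectional curvature at least $\kappa>0$. Let $f$ be any smooth real function whose gradient is a holomorphic vector field. Then the spectral gap of $\Delta+\nabla f\cdot\nabla$ is at least $\frac{160}{81}\kappa$.*

**Proof.** Subscripts denote covariant derivatives in a unitary frame $\{\partial_a\}$, and repeated indices are summed. The assumption on $f$ says that $f_{ab}=0$. For real $\phi$, put

$$V=\phi_{\bar a}\partial_a,\qquad s^2=\phi_a\phi_{\bar a},\qquad \tau=\phi_{a\bar a}+f_a\phi_{\bar a}=\tau_1+i\tau_2,\qquad |H|^2=\sum_{a,b}|\phi_{a\bar b}|^2 .$$

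Then $|\nabla\phi|^2=2s^2$ and $L\phi=2\tau_1$. Also $\tau$ is the weighted divergence of $V$, so $\int Vu=-\int\tau u$. All integrals are with respect to $\mu$.

Derivatives of type $(1,0)$ commute on a Kähler manifold, and $f_{ab}=0$. The weighted divergence of $\nabla_VV$ is therefore $|H|^2+V\tau$. Integrating and taking real parts gives

$$\int\big(|H|^2+\tau_2^2\big)=\int\tau_1^2. \tag{11}$$

This is the only use of the assumption on $f$.

Next put $X=\phi_{ab}\phi_{\bar a}\phi_{\bar b}$ and $Y=\phi_{a\bar b}\phi_{\bar a}\phi_b$, so that $Vs^2=X+Y$. At a point where $s>0$, choose the frame with $V=s\,\partial_1$, and write $u_a=\phi_{a1}$ and $v_a=\phi_{a\bar1}$. Then $X=s^2u_1$, $Y=s^2v_1$, and $v_1$ is real. The commutation rule

$$\nabla_{\bar c}\phi_{ab}-\nabla_b\phi_{a\bar c}=R_{b\bar ca\bar e}\,\phi_e$$

and the product rule give

$$s^4R_{1\bar11\bar1}=\bar VX-VY-s^2\big(2|u|^2-|v|^2-u_a\bar v_a\big). \tag{12}$$

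Where $s=0$, both $\bar VX$ and $VY$ vanish.

Let $\rho=(s^2+\delta)^{-1}$ with $\delta>0$. Integration by parts gives

$$\int\rho\,(\bar VX-VY)=\int\Big(\rho\,(\tau Y-\bar\tau X)+\rho^2\big(|X|^2-Y^2\big)\Big).$$

Multiply (12) by $\rho$, integrate, and let $\delta\to0$. Dominated convergence applies because $|X|+|Y|=O(s^2)$. Let $u',v'$ denote $u,v$ with their first entries removed. We obtain

$$\kappa\int s^2\le\operatorname{Re}\int_{s>0}\Big(\tau v_1-|u_1|^2+u_1(v_1-\bar\tau)-2|u'|^2+u'_a\bar v'_a+|v'|^2\Big).$$

Maximizing pointwise over $u_1$ and $u'$ bounds the real part of the integrand by

$$\tfrac14(v_1+\tau_1)^2+\tfrac14\tau_2^2+\tfrac98|v'|^2 .$$

Now $\frac14(v_1+\tau_1)^2\le\frac9{16}v_1^2+\frac9{20}\tau_1^2$, and $v_1^2+2|v'|^2\le|H|^2$. Using (11),

$$\kappa\int s^2\le\frac9{20}\int\tau_1^2+\frac9{16}\int\big(|H|^2+\tau_2^2\big)=\frac{81}{80}\int\tau_1^2 .$$

This says that $\frac{160}{81}\kappa\int|\nabla\phi|^2\le\int(L\phi)^2$. ∎

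The constant $160/81$ cannot be raised above $2$, as the round two-sphere with $f=0$ shows.

### 4.1 Convergence Properties of the Complex System

Let $\mathcal A$ be an $N\times N$ Hermitian matrix and let $1\le p<N$. Let $d_1>\dots>d_p>0$, and set $d_j=0$ for $j>p$. Let $\mathcal F$ be the set of $W\in\mathbb C^{N\times p}$ with $W^*W=I$, taken modulo column phases. Sanger's type system on $\mathcal F$ is

$$\dot W=\mathcal AW-W\big(2\,UT(W^*\mathcal AW)-dd(W^*\mathcal AW)\big). \tag{13}$$

For real or complex CCA data, take

$$\mathcal A=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad W=\frac1{\sqrt2}\begin{bmatrix}x\\y\end{bmatrix}.$$

Then (13) is the complex form of (1), under the joint constraint $x^*x+y^*y=2I$.

Complete $W$ to a unitary matrix $U$ and put $\omega=U^*\dot U$. Give $\mathcal F$ the metric

$$\|\dot W\|_d^2=\sum_{i\le p,\ i<j\le N}(d_i-d_j)|\omega_{ji}|^2. \tag{14}$$

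This metric is Kähler. Indeed, it is the sum of the pulled-back Grassmannian metrics of the spans of the first $k$ columns, with coefficients $d_k-d_{k+1}$.

The noisy system is the diffusion with drift (13) and second-order part $\frac\varepsilon2\Delta$. Its noise consists of independent rotations of the column pairs $(i,j)$ appearing in (14), with variance $\varepsilon\,dt/(d_i-d_j)$ per real coordinate.

**Theorem 8.** *For every Hermitian $\mathcal A$ and all $d_1>\dots>d_p>0$, this diffusion is reversible for $\mu\propto\exp(\operatorname{tr}(DW^*\mathcal AW)/\varepsilon)$. Its spectral gap is at least*

$$\frac{320}{81}\,\frac{\varepsilon}{T(d)},\qquad\text{where}\quad T(d)=\sum_{1\le i<j\le p+1}(d_i-d_j).$$

**Proof.** Let $f_0=\operatorname{tr}(DW^*\mathcal AW)$ and $G=U^*\mathcal AU$. The derivative of $f_0$ is $2\operatorname{Re}\sum_{i<j}(d_i-d_j)\bar G_{ji}\omega_{ji}$. Along (13), $\omega_{ji}=G_{ji}$ for $i\le p$ and $i<j$. Hence (13) is $\frac12\nabla f_0$, and the generator is $\frac\varepsilon2L$ with $f=f_0/\varepsilon$.

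The multiplier in (13) is upper triangular. The span of the first $k$ columns is therefore moved by the complex linear map $e^{t\mathcal A}$, for every $k$. Thus $\nabla f$ is holomorphic. By Theorem 9 (see Appendix), Theorem 7 applies with $\kappa=4/T(d)$. ∎

**Remark 3:** For $d_i=p+1-i$ one has $T(d)=p(p+1)(p+2)/6$. As in Theorem 5, the gap gives exponential convergence in total variation from every initial frame. The case $p=N-1$, after adding a multiple of the identity to the weight matrix, covers every unitary HCIZ law with distinct weights.

## 5 Conclusion

Noisy Sanger's type systems can separate the individual canonical variates while converging, from every orthonormal initial state, at a rate with a data-independent lower bound. For real frames we proved this when $n>m$, all pairs are computed, and the weights are admissible. The underlying Poincaré inequality is sharp for Laguerre weights, and for Hermite weights in the symmetric case. For complex frames under the joint constraint, we proved it for any number of components and any distinct positive weights.

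Three questions remain open here. The first is the real case with inadmissible or repeated weights, which includes computing only $p<m$ pairs. The second is the optimal dependence on $p$ in Theorem 8. The third concerns unwhitened systems that avoid $B^{-1}$ and $C^{-1}$, to which our results do not apply.

## 6 Appendix

This section proves Theorem 2 and the curvature bound used in Theorem 8.

**Proof of Theorem 2.** After scaling and rotating, $r=1$ and $f=ct$ up to a constant, where $t$ is the first coordinate. The operator $L$ commutes with orthogonal transformations of the other $k$ coordinates. Its eigenfunctions may therefore be taken of the form $Y\,v(t)$, where $Y$ is a homogeneous harmonic polynomial of degree $\ell$ in those coordinates and $v$ is smooth on $[-1,1]$. Direct calculation gives

$$L(Yv)=Y\big[\mathcal J_{k+2\ell}v-\ell ct\,v-\ell(\ell+k-1)v\big],$$

where

$$\mathcal J_qv=(1-t^2)v''+\big(c(1-t^2)-qt\big)v' .$$

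We claim that $-\mathcal J_q+jct$ has no negative eigenvalue with an eigenfunction smooth on $[-1,1]$, provided $0\le j\le q$ and $q>0$. Put $\theta=j/q$ and $\psi=e^{-\theta ct}$. Then

$$(-\mathcal J_q+jct)\psi=\theta(1-\theta)c^2(1-t^2)\psi .$$

If $v$ has eigenvalue $\beta<0$, then $u=v/\psi$ satisfies

$$(1-t^2)u''+\big((1-2\theta)c(1-t^2)-qt\big)u'=\big(\theta(1-\theta)c^2(1-t^2)-\beta\big)u .$$

After a change of sign, $u$ has a positive maximum on $[-1,1]$. At that point the right side is positive. The left side is nonpositive, whether the point is interior or an endpoint. This contradiction proves the claim.

For $\ell\ge1$, the claim with $j=\ell$ shows that the eigenvalue of $-L$ is at least $\ell(\ell+k-1)\ge k$. For $\ell=0$ and nonconstant $v$, differentiate $\mathcal J_kv=-\lambda v$ to obtain

$$(-\mathcal J_{k+2}+2ct)v'=(\lambda-k)v' .$$

The claim again gives $\lambda\ge k$. ∎

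**Theorem 9.** *The metric (14) has holomorphic sectional curvature at least $4/T(d)$.*

**Proof.** We use the well-known description of flag manifolds as quiver quotients; see [18]. Consider tuples $Y=(Y_1,\dots,Y_p)$, with $Y_k\in\mathbb C^{(k+1)\times k}$ for $k<p$ and $Y_p\in\mathbb C^{N\times p}$, under the real Frobenius inner product. With $Y_0=0$, let $\mathcal N$ be defined by

$$Y_k^*Y_k-Y_{k-1}Y_{k-1}^*=(d_k-d_{k+1})I,\qquad k=1,\dots,p .$$

By induction, $Y_k$ has squared singular values $d_i-d_{k+1}$, $i\le k$. Hence $|Y|^2=T(d)$ on $\mathcal N$.

The group $\Gamma=U(1)\times\dots\times U(p)$ acts freely on $\mathcal N$ by changes of basis. Successive singular value decompositions show that $\mathcal N$ is a single orbit of $\Gamma\times U(N)$, and that $Y\mapsto Y_pY_p^*=WDW^*$ identifies $\mathcal N/\Gamma$ with $\mathcal F$.

We first check that the quotient metric is (14). At the point where every $Y_k$ is diagonal with positive diagonal entries, a tangent vector has the form

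$$\dot Y_k=\omega^{(k+1)}Y_k-Y_k\omega^{(k)},$$

with skew-Hermitian $\omega^{(k)}$ and $\omega^{(p+1)}=\omega$. For $i<j\le k$,

$$|(\dot Y_k)_{ji}|^2-|(\dot Y_k)_{ij}|^2=(d_i-d_j)\big(|\omega^{(k+1)}_{ji}|^2-|\omega^{(k)}_{ji}|^2\big).$$

For $i\le k<j$, we have $|(\dot Y_k)_{ji}|^2=(d_i-d_j)|\omega^{(k+1)}_{ji}|^2$. Summing over $k$ gives

$$|\dot Y|^2=\|\dot W\|_d^2+2\sum_k\sum_{i<j}|(\dot Y_k)_{ij}|^2+\sum_k\sum_i|(\dot Y_k)_{ii}|^2 .$$

The last two sums can be made zero by choosing $\omega^{(p)},\dots,\omega^{(1)}$ in turn. Thus the quotient metric is (14). The resulting horizontal lift is complex linear in the entries $\omega_{ji}$, $j>i$, so the complex structures agree as well.

The normal vectors to $\mathcal N$ are $\Theta Y$, and the vertical vectors are $i\Theta Y$. Here $i\Theta$ ranges over the infinitesimal actions of $\Gamma$, so each $\Theta$ is a Hermitian operator. For tangent vectors $X,X'$,

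$$\langle II(X,X'),\Theta Y\rangle=-\langle\Theta X,X'\rangle .$$

Let $X$ be a unit horizontal vector. Then $II(iX,iX)=II(X,X)$ and $II(X,iX)=0$. By the Gauss equation, the plane spanned by $X$ and $iX$ has curvature $|II(X,X)|^2$ in $\mathcal N$.

For a horizontal extension of $X$, we also have $\langle\nabla_X(iX),i\Theta Y\rangle=-\langle\Theta X,X\rangle$. The vertical part of $\nabla_X(iX)$ therefore has norm $|II(X,X)|$. O'Neill's formula [19] adds three times its square, so the curvature in $\mathcal F$ is $4|II(X,X)|^2$.

Finally, $\mathcal N$ lies in a sphere of radius $\sqrt{T(d)}$. Hence $\langle II(X,X),Y\rangle=-1$, and $|II(X,X)|^2\ge1/T(d)$. ∎

## References

[1] M. A. Hasan and J. A. K. Hasan, "Sanger's type dynamical systems for canonical variate analysis," Proc. American Control Conference, Seattle, 2008.

[2] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," Neural Networks, 2 (1989), pp. 459-473.

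[3] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," Linear Algebra Appl., 146 (1991), pp. 79-91.

[4] D. Bakry, I. Gentil and M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[5] A. Guionnet and J. Novak, "Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion," J. Funct. Anal., 268 (2015).

[6] "Mixing of geodesic walk Metropolis on Riemannian manifolds," arXiv:2612.42045.

[7] M. B. Li and M. A. Erdogdu, "Riemannian Langevin algorithm for solving semidefinite programs," Bernoulli, 29 (2023).

[8] Á. Capel, M. Castrillón-López, S. Iblisdir, A. Lucia, P. Páez-Velasco and D. Pérez-García, "Rapid mixing for Gibbs measures in Riemannian manifolds," arXiv:2606.13453.

[9] R. Ge, H. Lee, J. Lu and A. Risteski, "Efficient sampling from the Bingham distribution," Proc. Algorithmic Learning Theory, 2021.

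[10] J. Leake, C. S. McSwiggen and N. K. Vishnoi, "Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy," Proc. STOC, 2021; arXiv:2011.05417.

[11] B. Helffer, "Remarks on decay of correlations and Witten Laplacians III," Ann. Inst. H. Poincaré Probab. Statist., 35 (1999).

[12] M. Ledoux, "Logarithmic Sobolev inequalities for unbounded spin systems revisited," Séminaire de Probabilités XXXV, Springer, 2001.

[13] M. Wang and X. Yang, "First eigenvalue estimates on complete Kähler manifolds," arXiv preprint, 2025.

[14] R. S. Palais and C.-L. Terng, Critical Point Theory and Submanifold Geometry, Lecture Notes in Math. 1353, Springer, 1988.

[15] G. Szegő, Orthogonal Polynomials, 4th edition, American Mathematical Society, 1975, Section 6.7.

[16] Z. Tang and W. Yan, "Isoparametric foliation and Yau conjecture on the first eigenvalue," J. Differential Geom., 94 (2013), pp. 521-540.

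[17] J. J. Duistermaat, J. A. C. Kolk and V. S. Varadarajan, "Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups," Compositio Math., 49 (1983), pp. 309-398.

[18] H. Nakajima, "Instantons on ALE spaces, quiver varieties, and Kac–Moody algebras," Duke Math. J., 76 (1994), pp. 365-416.

[19] B. O'Neill, "The fundamental equations of a submersion," Michigan Math. J., 13 (1966), pp. 459-469.
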